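# Monotone hemivariational inequalities without clocks or messages: near-optimal rates under partial asynchrony, impossibility under total asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract** We study monotone hemivariational inequalities on a product of $N$ compact convex sets, with Lipschitz coupling between the blocks. Each block belongs to a player who observes, exactly, only its own part of the problem, evaluated at outdated strategies of the others. There are no messages, time stamps or common clock. Suppose that delays and intervals between updates are at most $B$ and are independent of the players' coin tosses. We give a randomized algorithm that stops at an $\varepsilon$-solution in expected time $\mathrm{poly}(N,B)\,\varepsilon^{-1}\log^2(1/\varepsilon)$, with no diagonal dominance assumption and no knowledge of $N$ or $B$. Among dimension-free bounds, the dependence on $\varepsilon$ is optimal up to the logarithms. Under total asynchrony, with arbitrary stale initial information, no algorithm of this kind solves all strongly monotone games. For games that are strongly monotone after weighting the players, the classical P-matrix condition is then necessary up to its boundary case. We apply the results to equilibrium selection and power control.

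**Keywords** Hemivariational inequality · Asynchronous algorithms · Monotone games · Equilibrium selection · Power control

**Mathematics Subject Classification** 90C33 · 91A10 · 65K15 · 68W15

## 1 Introduction

Let $K=\prod_{\nu=1}^N K_\nu$, $G=(G^\nu)_{\nu=1}^N$ and $h(x)=\sum_\nu h_\nu(x^\nu)$. The partitioned hemivariational inequality HVI $(K,G,h)$ asks for $x\in K$ such that

$$G(x)^T(y-x)+h(y)-h(x)\ge 0,\qquad \forall y\in K.$$

When each $G^\nu$ is the partial gradient of a cost that is convex in $x^\nu$, its solutions are the Nash equilibria of a game.

Facchinei, Pang, Scutari and Lampariello [11] solve this problem by best responses under their Assumption P, which requires weak coupling between the players. To treat monotone problems, and to select among their solutions, they place the best responses inside a proximal-Tikhonov loop. Their aim is to keep the virtues of asynchronous iterative waterfilling [20], where a radio link measures its interference and reacts whenever it likes. Their outer loop, however, needs the players to agree on when to advance [11, Remark 6]. They close by singling out the role of Assumption P as the point most in need of understanding.

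This raises two questions. Can monotone problems be solved efficiently with as little infrastructure as asynchronous waterfilling uses? Is Assumption P ever needed?

The obstacle is that players run at different, varying speeds. For $G(x)=(x^2,-x^1)$, small gradient steps at speeds $d_1,d_2$ follow $\dot x^1=-d_1x^2$, $\dot x^2=d_2x^1$. Suitably exchanging the speeds $1$ and $B$ at every quarter turn multiplies the amplitude by $\sqrt B$ each time. Synchronous rounds can be restored by pauses of geometrically growing length, but $k$ rounds then take time exponential in $k$. A player also cannot wait for the others to respond, because influence may be one-way, may depend on the strategies, and may vanish altogether.

Our contributions, for compact strategy sets, Lipschitz coupling and exact observations, are the following:

- Under partial asynchrony that is independent of the coin tosses, a randomized algorithm solves every monotone problem at the synchronous rate, up to logarithms and a polynomial in $N$ and $B$. It recovers from any internal state (Theorem 1), and a variant needs neither $N$ nor $B$ (Corollary 1).
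- In high dimension, no algorithm improves its dependence on the accuracy by more than the logarithms (Proposition 1).
- Under total asynchrony, no algorithm solves the whole class of problems with given coupling constants if these constants strictly violate Assumption P (Theorem 2).
- The algorithm solves monotone VI-constrained HVIs to any prescribed accuracy, including the monotone power control problem of [11] (Corollary 2).

Section 2 gives the model and related work. Section 3 presents the algorithm, Sect. 4 the negative results, and Sect. 5 the applications.

## 2 Background results and related works

Norms are Euclidean, and $|x|_\infty\triangleq\max_\nu\|x^\nu\|$. Our blanket assumptions, with $D,\beta>0$, are:

- **(A)** $K_\nu\subset\mathbb R^{n_\nu}$ is nonempty, compact and convex, with diameter at most $D$, and $h_\nu$ is finite and convex on a neighborhood of $K_\nu$.
- **(B)** $G$ is continuous, and $\|G^\nu(x^\nu,u^{-\nu})-G^\nu(x^\nu,v^{-\nu})\|\le\sum_{\mu\ne\nu}\beta_{\nu\mu}\|u^\mu-v^\mu\|$ on $K$, where $\sum_{\mu\ne\nu}\beta_{\nu\mu}\le\beta$.
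- **(C)** There are weights $w_\nu>0$ with sum one such that $\sum_\nu w_\nu(G^\nu(x)-G^\nu(y))^T(x^\nu-y^\nu)\ge0$ on $K$.

Ordinary monotonicity is (C) with $w_\nu=1/N$.

Suppose each $G^\nu(\cdot,x^{-\nu})$ is strongly monotone with modulus $\gamma_\nu>0$, and let $\Gamma$ have zero diagonal and entries $\beta_{\nu\mu}/\gamma_\nu$. Assumption P says that $\Upsilon=\mathrm{diag}(\gamma)(I-\Gamma)$ is a P-matrix. Equivalently, the spectral radius satisfies $\rho(\Gamma)<1$. Some positive row scaling of $\Upsilon$ is then positive definite [4, Chapter 6], so Assumption P also implies (C).

Write $H_\nu\triangleq\partial h_\nu+\mathcal N(K_\nu;\cdot)$, where $\mathcal N$ is the normal cone, and $A^\nu(x)\triangleq G^\nu(x)+H_\nu(x^\nu)$.

**Definition 1** The *residual* of player $\nu$ is $r_\nu(x)\triangleq\mathrm{dist}(0,A^\nu(x))$. A point $x\in K$ is an *$\varepsilon$-solution* if every residual is at most $\varepsilon$.

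An $\varepsilon$-solution satisfies

$$G(x)^T(y-x)+h(y)-h(x)\ge-ND\varepsilon,\qquad\forall y\in K.\tag{1}$$

We use the two notions of asynchrony from [5]. The profiles $x_t\in K$ for $t\le0$ are arbitrary. A *schedule* specifies which players are active at each time $t\ge1$, together with reading times $\tau_{\nu\mu}(t)<t$. An active player observes the map

$$g=G^\nu(\cdot,\hat x^{-\nu}),\qquad \hat x^\mu=x^\mu_{\tau_{\nu\mu}(t)},$$

and chooses $x_t^\nu$. Inactive players keep their strategies. Schedules are always fixed independently of the players' coin tosses.

**Definition 2** A schedule is *totally asynchronous* if every player is active infinitely often and all reading times tend to infinity. It is *$B$-bounded*, or partially asynchronous, if every player is active in every $B$ consecutive steps and $\tau_{\nu\mu}(t)\ge t-B$.

**Definition 3** An algorithm is *uncoupled* if each player's choices depend only on its $K_\nu$ and $h_\nu$, its initial state, the maps it has observed, and random bits.

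Thus a player sees neither $t$ nor $\hat x$. It may solve convex problems and strongly monotone HVIs in its own variable exactly.

If $\rho(\Gamma)<1$, best responses contract in a weighted maximum norm and converge under every totally asynchronous schedule [5,11,19]. Chazan and Miranker [7] showed that such a condition is necessary for linear relaxation. Theorem 2 extends this necessity to all uncoupled algorithms. Its proof is an indistinguishability argument in the tradition of [12]; see [13,14] for other impossibility results on game dynamics.

For partial asynchrony, the closest work is by Wang, Yi, Zavlanos and Johansson [21]. They prove convergence of gradient play under quasidominance, which is again a weak coupling condition. Results without dominance use further structure, such as independent random activations [17], one update per block in every cycle [8], or common rounds with delayed feedback [2,10,23]. Unequal speeds can also be balanced by rapidly vanishing step sizes [6], at a heavy cost in rate. We know of no earlier algorithm that reaches the synchronous rate in the present model.

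Classical synchronizers [3] need acknowledged messages. We borrow waking pulses with a refractory period from pulse-coupled and beeping networks [15,9], and random access from ALOHA [1]. Those models supply a channel that carries the pulses. Here a pulse is a change of strategy, and nobody is guaranteed to notice it.

## 3 The main algorithm

Every player has a *base* strategy. From time to time a player with a large residual becomes a *leader*. It then runs a *burst*, which removes its residual while nearly preserving those of the others. Three ideas make this possible.

1. During a burst, every other player subtracts its current residual vector from its own map. A player who notices no change is then already optimal, and nobody has to wait for it.
2. A burst consists of *waves*. Each wave performs one proximal step, in the manner of [11], among the players it reaches. Afterwards they all return to their bases, so the next wave spreads from the leader afresh.
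3. The return cannot be synchronized, and a bystander could mistake it for a new wave. It is therefore made by a slow random fade, which is very unlikely to produce an abrupt and persistent change.

Fix an integer $M\ge\max\{16NB,\ 1/\min_\nu w_\nu\}$ and set

$$\alpha=4\beta,\qquad \kappa=\lceil M\beta D/\varepsilon\rceil,\qquad \Lambda=\lceil4\log_2(M\kappa)\rceil,\qquad \delta=\alpha D2^{-\Lambda},$$

$$R_l=M^l\Lambda,\qquad m=M^2\kappa\Lambda+1,\qquad Q=M^{10}\kappa\Lambda^2,\qquad p=1/(M^4Q).$$

The timing estimates below use three facts: $R_{l+1}\ge16NBR_l$; $(m+2)BR_7\le Q$; and $k$ activations take between $k$ and $kB$ steps.

A player stores a base $b$, a proximal center $y$ and a trial point $u$, all in $K_\nu$. It also stores a reference vector $o$, an offset $c$, and counters $i,j\ge0$. It is *engaged* if $j\le i$. An observation $g$ is *abnormal* if $\|g(b)-o\|>\delta$, and *normal* otherwise. The player's local problem, which has a unique solution $u$, is

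$$c\in g(u)+H_\nu(u)+\tfrac\alpha\kappa(u-b)+\alpha(u-y).\tag{2}$$

To *join* a wave, a player marks it as final if $j\le R_6$ and as not final otherwise. It then sets $u\leftarrow b$ and $j\leftarrow0$.

---

**Algorithm 1: One activation of player $\nu$**

- **(S.0)** Observe $g$ and increase $i$ and $j$ by one. With probability $p$, receive a *ticket*, valid for this activation only.
- **(S.1)** If $j$ is a multiple of $R_8$, set $y\leftarrow y+(b-y)/\kappa$.
- **(S.2)** If not a leader and $i>R_4$:
  - if $g$ is abnormal, set $i\leftarrow0$ (the player is *alerted*);
  - otherwise, if holding a ticket and $\mathrm{dist}(0,g(b)+H_\nu(b))>\varepsilon$, become a leader.
- **(S.3)** A leader starts $m+1$ waves: the first at once, each of the next $m-1$ when $i\ge R_7$, and the last when $i\ge R_5$. To start a wave, it sets $i\leftarrow0$ and $c\leftarrow0$ and joins. On starting the last wave it ceases to be a leader.
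- **(S.4)** If not engaged, $R_1\le i\le R_2$, and the last $R_1$ observations were all abnormal, let $c$ be the least-norm element of $o+H_\nu(b)$ and join.
- **(S.5)** If not engaged, play $b$. Otherwise:
  - If $i\le R_2$, keep $u$ when it satisfies (2) with error at most $\delta$, and else replace it by the solution of (2). Play $u$. When $i=R_2$, set $y\leftarrow u$, and also $b\leftarrow u$ if the wave is marked final.
  - If $i>R_2$, play $u$ with probability $q_i\triangleq\min\{1,\max\{0,2-i/R_3\}\}$, and $b$ otherwise.
- **(S.6)** If $i=R_4$, set $o\leftarrow g(b)$.

---

All coin tosses are independent. From now on $b$ denotes the profile of bases. The system is *quiet* at time $t$ if

- all counters $i$ exceed $R_4$,
- $x_s=b$ for $t-B\le s\le t$, and
- $\|G^\nu(b)-o^\nu\|\le\delta$ for all $\nu$.

A quiet system stays quiet until a leader starts a wave. It is *at rest* if, in addition, there is no leader and all counters $j$ exceed $R_6$.

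We need three lemmas. In them the schedule is $B$-bounded, and probabilities are conditional on all tickets and on the past. The first describes one wave.

**Lemma 1** *Let the system be quiet at time $t_0-1$. Suppose that $\ell$ starts a wave at $t_0$, that no other player is then a leader, and that no ticket occurs in $(t_0,t_0+R_5)$. Put $c_*^\ell=0$, and for $\nu\ne\ell$ let $c_*^\nu$ be the least-norm element of $A^\nu(b)$. Except with probability $2NR_48^{-\Lambda}$, there are a set $S\ni\ell$ and a point $\bar x\in K$ with the following properties.*

*(a) Exactly the players in $S$ join, once each and by time $t_0+R_2$. Each replaces the center $y^\nu$ that it used by $\bar x^\nu$. For $\nu\notin S$, $\bar x^\nu=b^\nu$.*

*(b) For every $\nu$ there is $e^\nu$ with $\|e^\nu\|\le2\delta$ and*

$$c_*^\nu+e^\nu+\alpha(y^\nu-\bar x^\nu)\mathbf 1_{\nu\in S}\in A^\nu(\bar x)+\tfrac\alpha\kappa(\bar x^\nu-b^\nu).\tag{3}$$

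*(c) The system is quiet at time $t_0+R_5-1$.*

*Proof* **Step 1: the wave settles.** Up to time $t_0+R_2$, every counter $i$ reset in this wave is at most $R_2$. Suppose someone joins at a time $s\le t_0+R_2-3BR_1$ and nobody joins in $(s,s+3BR_1]$. Let $S$ be the set that has joined.

For $\nu\in S$, let $P^\nu(x)$ solve (2) with $g=G^\nu(\cdot,x^{-\nu})$. For $\nu\notin S$, put $P^\nu(x)=b^\nu$. By (B) and the strong monotonicity of (2), $P$ is a $\frac14$-contraction in $|\cdot|_\infty$. Let $z$ be its fixed point. An active player in $S$ plays within $\delta/\alpha$ of $P^\nu(\hat x)$. Induction on $k$ therefore gives, in the interval considered,

$$|x_t-z|_\infty\le4^{-k}D+\tfrac43\,\delta/\alpha\qquad\text{for }t\ge s+2Bk.$$

For $k=\Lambda$ the right side is at most $2\delta/\alpha$. From time $s+2B\Lambda+B$ on, any two maps observed by one player thus differ by at most $4\beta\delta/\alpha=\delta$. Since a player who moves solves (2) exactly, each player moves at most once more.

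Hence one of the next $N+1$ windows of $2B$ steps contains no move. In its second half, every member of $S$ observes the current profile and accepts its trial point. The profile is therefore frozen at some $\bar x$, and only $\bar x$ is observed, from time $s+2B(\Lambda+N+2)\le s+BR_1$ on. Every player outside $S$ finds $\bar x$ normal, since otherwise it would join within $B(R_1+1)$ further steps.

There are at most $N$ joins and $3NBR_1\le R_2$, so such a time $s$ exists. No further alert, join or move occurs up to time $t_0+R_3$, because $q_i=1$ for $i\le R_3$. By that time all counters reset so far exceed $R_2$.

For $\nu\in S$, the point $\bar x^\nu$ satisfies (2) with error at most $\delta$. Moreover $\|c^\nu-c_*^\nu\|\le\delta$, because the least-norm element of $v+H_\nu(b^\nu)$ is nonexpansive in $v$. For $\nu\notin S$, both $G^\nu(\bar x)$ and $G^\nu(b)$ are within $\delta$ of $o^\nu$. This proves (3).

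**Step 2: nobody joins during the fade.** Consider the process in which further joins are forbidden. It agrees with the actual process until the first further join. In it, all players play their possibly updated bases from time $t'=t_0+R_2+2BR_3$ on. Any first alert occurs by $t'+2B$, and the resulting opportunity to join ends before $t_0+R_4$.

Only a player not alerted by time $t_0+R_3$ can still meet the condition in (S.4). Fix such a player. Number its observations $0,1,\dots$, starting with the last one up to that time, and let $\pi_k$ be the probability that observation $k$ is abnormal. Then $\pi_0=0$.

Consecutive observations read each other player at times at most $2B$ apart. The laws of the observed profiles are products of two-point laws, so comparison in total variation gives

$$|\pi_{k+1}-\pi_k|\le 2NB/R_3\le1/(8R_2).\tag{4}$$

An observation at time $t$ depends only on coins tossed in $(t-2B,t)$. Any $R_1$ consecutive observations therefore include at least $R_1/(2B)\ge8\Lambda$ independent ones.

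Let $k^*\le\infty$ be the first index with $\pi_{k^*}>\frac12$. Joining at a given index $k<k^*$ needs $R_1$ consecutive abnormal observations, which has probability at most $2^{-8\Lambda}$.

Joining at any index $k\ge k^*$ needs all observations before $k^*-R_2$ to be normal. By (4), $k^*>4R_2$, and each of the last $R_1$ of those observations is abnormal with probability at least $\frac14$. This case has probability at most $(3/4)^{8\Lambda}\le8^{-\Lambda}$. A union bound over the players and over at most $R_4$ indices gives (a) with the stated probability.

**Step 3: return to quiet.** A player whose counter was reset refreshes $o$ at time $t_0+R_4$ or later, when it observes the final bases. A player never alerted has found those bases normal. So nobody is alerted again, and all counters $i$ exceed $R_4$ by time $t'+2B+B(R_4+1)<t_0+R_5$. □

The set $S$ may change arbitrarily from one wave to the next. The next lemma shows that the proximal steps nevertheless converge linearly. Step (S.1) serves the players who are rarely reached.

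**Lemma 2** *Let the system be at rest at time $t_1-1$. Suppose that $\ell$ becomes a leader at $t_1$ and that no other ticket occurs in $[t_1,t_1+Q]$. Except with probability $1/(64N)$, the system is at rest at time $t_1+Q$, with bases $b_+$ satisfying*

$$r_\ell(b_+)\le\varepsilon/N,\qquad r_\nu(b_+)\le r_\nu(b)+\varepsilon/N\quad(\nu\ne\ell).$$

*Proof* Let the waves start at $t_1,\dots,t_{m+1}$, and apply Lemma 1 to them in turn. Since $4^\Lambda\ge(M\kappa)^8$ and $2^\Lambda\ge\Lambda^2$, the total failure probability is at most

$$4NM^6\kappa\Lambda^28^{-\Lambda}\le4N/M^2\le1/(64N).$$

Assume no failure, and let $S_k,\bar x_k$ describe wave $k$.

A player in $S_m\cap S_{m+1}$ joins the last wave with $j\le BR_5+R_2\le R_6$. Every other join is either the player's first in this burst or comes at least $R_7-R_2$ steps after its previous one. In both cases $j>R_6$. Thus the only change of bases is $b_+^\nu=\bar x^\nu_{m+1}$ for $\nu\in S_m\cap S_{m+1}$. The system is at rest again within $(m+2)BR_7\le Q$ steps.

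**The centers.** Let $y_k^\nu$ be the center used in wave $k$ if $\nu\in S_k$, and the center at time $t_k+R_2$ otherwise. For $k\le m$, let $E_k$ be the set of players who execute the update in (S.1) during $(t_k+R_2,t_{k+1}+R_2]$.

That update needs $j\ge R_8>BR_7+R_2$. So a player in $E_k$ is not in $S_k$, updates only once in this interval, and does so before any join in wave $k+1$. Consequently

$$y^\nu_{k+1}=\begin{cases}\bar x_k^\nu,&\nu\in S_k,\\ y_k^\nu+(\bar x_k^\nu-y_k^\nu)/\kappa,&\nu\in E_k,\\ y_k^\nu,&\text{otherwise.}\end{cases}\tag{5}$$

A player joins or executes the update in (S.1) at least once in every $BR_8$ steps. Since $(M^2-1)R_7-R_2\ge BR_8$, it belongs to $S_k\cup E_k$ for at least one of any $M^2$ consecutive indices $k<m$.

**The potential.** By (A) and continuity there is $x_*\in K$ with $c_*^\nu\in A^\nu(x_*)+\frac\alpha\kappa(x_*^\nu-b^\nu)$ for all $\nu$. Put

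$$a_k^\nu=\|y_k^\nu-x_*^\nu\|^2,\quad d_k^\nu=\|\bar x_k^\nu-x_*^\nu\|^2,\quad V_k=\sum_\nu w_\nu a_k^\nu,\quad \eta=\frac{4\delta D}\alpha=4D^22^{-\Lambda}.$$

Apply (C) to (3) and the inclusion for $x_*$. Since $2(y_k^\nu-\bar x_k^\nu)^T(\bar x_k^\nu-x_*^\nu)\le a_k^\nu-d_k^\nu$, we obtain

$$\sum_{\nu\in S_k}w_\nu(a_k^\nu-d_k^\nu)\ge\frac2\kappa\sum_{\nu=1}^Nw_\nu d_k^\nu-\eta.\tag{6}$$

The right side includes the players whom the wave missed, and their terms pay for (S.1). For $\nu\in E_k$, convexity and (5) give $a_{k+1}^\nu\le a_k^\nu+(d_k^\nu-a_k^\nu)/\kappa\le a_k^\nu+d_k^\nu$. Hence

$$\begin{aligned}V_{k+1}&\le V_k+\eta-\frac1\kappa\sum_{\nu\in S_k}w_\nu d_k^\nu-\frac1\kappa\sum_{\nu\in E_k}w_\nu(d_k^\nu+a_k^\nu)\\&\le V_k+\eta-\frac1\kappa\sum_{\nu\in S_k\cup E_k}w_\nu a_{k+1}^\nu.\end{aligned}$$

Sum over $M^2$ consecutive waves, keeping for each player only the last wave in which it belongs to $S_k\cup E_k$. This gives

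$$(1+1/\kappa)V_{k+M^2}\le V_k+M^2\eta.$$

The first $m-1$ waves form $\kappa\Lambda$ such blocks, so $V_m\le2^{-\Lambda}D^2+M^2\kappa\eta$. For $k\in\{m,m+1\}$, inequality (6) and $w_\nu\ge1/M$ now give

$$d_k^\nu\le\tfrac12M\kappa(V_m+2\eta)\le\tfrac52M^3\kappa^2D^22^{-\Lambda}\le(D/\kappa)^2.$$

**The residuals.** For $\nu\in S_m\cap S_{m+1}$ take $k=m+1$, and note that $y^\nu_{m+1}=\bar x_m^\nu$. For any other $\nu$, take $k\in\{m,m+1\}$ with $\nu\notin S_k$. In both cases $b_+^\nu=\bar x_k^\nu$.

It follows that $b_+$, $\bar x_m$ and $\bar x_{m+1}$ are within $2D/\kappa$ of each other in $|\cdot|_\infty$. By (3) and (B),

$$r_\nu(b_+)\le\|c_*^\nu\|+2\delta+\frac{2\alpha D}\kappa+\frac{\alpha D}\kappa+\frac{2\beta D}\kappa\le\|c_*^\nu\|+\frac{16\beta D}\kappa\le\|c_*^\nu\|+\frac\varepsilon N.\qquad\square$$

Bursts may collide and a fade may be misread. The last lemma shows that the system recovers.

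**Lemma 3** *From any state at time $0$, if no ticket occurs in $(0,Q]$, then the system is at rest at time $Q$.*

*Proof* After $(m+1)BR_7$ steps no leader remains. A player is alerted at most once in $R_4$ steps, and $4(N+1)BR_3\le R_4$. So one of the next $N+1$ windows of $4BR_3$ steps contains no alert.

By the middle of that window all counters $i$ are at least $2R_3$, and everyone plays its base. Before the window ends, every player observes this profile. A player with $i>R_4$ finds it normal, and any other refreshes its reference before it can be alerted. There are thus no further alerts, and $B(R_6+1)$ steps later the system is at rest. The total time is at most $(m+2)BR_7\le Q$. □

We can now prove the main result. Write $\chi\triangleq2+\beta D/\varepsilon$.

**Theorem 1** *Assume (A)–(C). Let the schedule be $B$-bounded and independent of the coin tosses, and put $T=M^6Q$. For all initial strategies and internal states, and every integer $k\ge1$, the following holds with probability at least $1-2^{-k}$: the profile generated by Algorithm 1 is constant from time $kT$ on and is an $\varepsilon$-solution. In particular, the expected stopping time is*

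$$O\big(M^{18}\,\chi\log^2\chi\big),$$

*with an absolute constant. For monotone $G$ one may take $M=16NB$.*

*Proof* A system at rest at an $\varepsilon$-solution never moves again. Since the initial state is arbitrary, it suffices to reach such a state by time $T$ with probability at least $\frac12$.

Place $N+1$ consecutive windows of length $M/p$ after time $Q$. They end before $T-Q$. Consider three unfavorable events.

- A ticket occurs in $(0,Q]$. This has probability at most $NQp\le1/16$.
- Two tickets in $(0,T]$ are at most $Q$ steps apart. This has probability at most $N^2T(Q+1)p^2\le2N^2/M^2\le1/128$.
- Some player has no ticket in some window. This has probability at most $N(N+1)e^{-16N}\le1/100$.

Exclude these events, and also a failure of Lemma 2 in any of the first $N$ bursts. The remaining probability exceeds $\frac12$. By Lemmas 2 and 3, the system is then at rest just before each ticket.

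A player who has led a burst has residual at most $\varepsilon$ after up to $N-1$ further bursts. So no player leads twice among the first $N+1$ bursts, and hence there are at most $N$ bursts. In some window, therefore, no burst starts. In that window every player holds a ticket, tests its residual at the same profile of bases, and declines to lead. That profile is an $\varepsilon$-solution.

Finally, $T=M^{16}\kappa\Lambda^2$, with $\kappa\le M\chi$ and $\Lambda^2=O(M\log^2\chi)$. □

*Remark 1* Suppose the sum in (C) is at least $\sigma\sum_\nu w_\nu\|x^\nu-y^\nu\|^2$ for a known $\sigma>0$, and that $\kappa'=\lceil\alpha/\sigma\rceil\le\kappa$. Delete the term $\frac\alpha\kappa(u-b)$ from (2), and replace $\kappa$ by $\kappa'$ in (S.1), $m$ and $Q$, keeping $\Lambda$ and $\delta$. Then (6) holds with $\kappa'$, and the same proof gives $T=M^{16}\kappa'\Lambda^2$. This is linear in $\beta/\sigma$ and polylogarithmic in $1/\varepsilon$.

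**Corollary 1** *There is an uncoupled algorithm whose only parameters are $\beta,D,\varepsilon$ and which, under the hypotheses of Theorem 1, stops at an $\varepsilon$-solution in expected time $M^{O(1)}\chi\log^2\chi$.*

*Proof* Let $M_l=2^{2^{l+1}}$ for $l\ge1$, and let $T_l$ be the corresponding value of $T$. Put $a_0=0$ and $a_l=M_l(a_{l-1}+T_l)$. A player runs Algorithm 1 with $M_l$ during its activations $a_{l-1}+1,\dots,a_l$. At the first of these it gives up any leadership and sets $i=j=R_4+1$ and $o=g(b)$. This reset causes no movement once the system has stopped.

If $M_l\ge M$, all players use $M_l$ from time $B(a_{l-1}+1)$ to time $a_l$. This interval has length at least $(M_l-1)T_l$. By Theorem 1, the system has stopped by time $a_l$ except with probability $2^{1-M_l}$.

Since $M_l=M_{l-1}^2$, induction gives $a_l\le M_l^C\chi\log^2\chi$ for an absolute constant $C$. The first admissible $M_l$ is at most $M^2$, and $\sum_l2^{1-M_l}M_{l+1}^C<\infty$. The bound follows. □

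## 4 Limits of asynchronous algorithms

We first show that the factor $\chi$ cannot be avoided. The argument is a standard hidden-chain construction [16,22]. We include it because our players observe whole maps rather than single values.

**Proposition 1** *Let $k\ge2$ and $\varepsilon<1/(4k)$. For every randomized algorithm, even one in which the players share their observations, there are a monotone two-player game of sufficiently large dimension, with $\beta=1$ and $D=2$, and a $B$-bounded schedule with the following property. With probability at least $0.9$, no $x_t$ with $0\le t<kB$ is an $\varepsilon$-solution.*

*Proof* Let $K_1=K_2$ be the unit ball of $\mathbb R^d$, with $h=0$ and $x_0=0$. Choose distinct indices $i_1,\dots,i_k$ uniformly at random. Put $s=k^{-1/2}$, $\omega=s/(2k)$ and $\psi(t)=\min\{s,\max\{0,t-\omega\}\}$. Define

$$\Psi(z)=s\,e_{i_1}+\sum_{l<k}\psi(z_{i_l})e_{i_{l+1}},\qquad G(x)=\big(x^1-\Psi(x^2),\ x^2-x^1\big).$$

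The map $\Psi$ is nonexpansive, so $G$ is monotone. Since $\Psi$ takes values in the ball, an $\varepsilon$-solution has $\|x^1-\Psi(x^2)\|\le\varepsilon$ and $\|x^2-x^1\|\le\varepsilon$. Following the coordinates $i_1,\dots,i_k$ of $z=x^2$ gives

$$z_{i_k}\ge s-(k-1)\omega-\sqrt k\,\|z-\Psi(z)\|>\omega.$$

Activate both players at the multiples of $B$, reading the latest profile. Consider the fictitious run in which, in round $j$, the sum defining $\Psi$ is restricted to $l<j$. Its strategy $x^2$ after round $j$ depends only on $i_1,\dots,i_j$ and the coins, and has at most $\omega^{-2}$ coordinates above $\omega$.

Except with probability $k^2\omega^{-2}/(d-k)$, none of $i_{j+1},\dots,i_k$ is such a coordinate, for any $j<k$. The actual and fictitious runs then coincide through round $k-1$, and contain no $\varepsilon$-solution. Take $d$ large and fix the indices by averaging. □

By scaling, and by adding dummy players, the worst-case expected time for any $N\ge2$ and small $\varepsilon$ is $\Omega(B\beta D/\varepsilon)$.

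Corollary 1 needs the asynchrony to be bounded, although the bound may be unknown. Without any bound, the spectral condition returns.

**Theorem 2** *Let $\gamma_\nu>0$ and $\beta_{\nu\mu}\ge0$ satisfy $\rho(\Gamma)>1$. There are $\varepsilon_0>0$ and a family of at most $2N+1$ games on a common product of intervals with the following properties.*

*(a) Each game has the moduli $\gamma_\nu$, satisfies (B) with the constants $\beta_{\nu\mu}$, and is strongly monotone after weighting the players. If $(\beta_{\nu\mu})$ is symmetric, each is strongly monotone without weights.*

*(b) No uncoupled algorithm achieves $\Pr(x_t\text{ is an }\varepsilon_0\text{-solution})\to1$ for all these games, all initial profiles $(x_t)_{t\le0}$ and all totally asynchronous schedules. This remains true if the players know the time and the family, and share random bits.*

*Proof* Pass to an irreducible principal submatrix of $\Gamma$ with spectral radius $\rho=\rho(\Gamma)$. Give the remaining players $G^\nu=\gamma_\nu x^\nu$ on $[-1,1]$ and ignore them. Let $v>0$ be a Perron vector. The matrix $P_{\nu\mu}=\Gamma_{\nu\mu}v_\mu/(\rho v_\nu)$ is stochastic and has a stationary distribution $\pi>0$.

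Put $K_\nu=[-v_\nu,v_\nu]$, $h=0$ and $\xi_\nu=x^\nu/v_\nu$. Let $s_1=-1$, and $s_\nu=1$ for $\nu\ne1$. For $\lambda\in(1,\rho]$, let $\varphi(\xi)$ be the projection of $\lambda\xi$ on $[-1,1]$. The *main game* is

$$G^\nu(x)=\gamma_\nu v_\nu\Big(\xi_\nu-s_\nu\sum_\mu P_{\nu\mu}\varphi(\xi_\mu)\Big).$$

For each $\nu$ and $\sigma=\pm1$, the *auxiliary game* $(\nu,\sigma)$ keeps $G^\nu$ and uses $G^\mu=\gamma_\mu v_\mu(\xi_\mu-s_\nu\sigma)$ for $\mu\ne\nu$. All these games have the required moduli and coupling constants.

**Monotonicity.** Use the weights $\pi_\nu/(\gamma_\nu v_\nu^2)$. For two points whose scaled coordinates differ by $d$, the sum in (C) is, up to normalization,

$$\sum_{\nu,\mu}\pi_\nu P_{\nu\mu}\big(\tfrac12d_\nu^2+\tfrac12d_\mu^2-s_\nu\theta_{\nu\mu}d_\nu d_\mu\big),\qquad\text{with }\theta_{\nu\mu}\in[0,\lambda].$$

If all $\theta_{\nu\mu}\le1$, every term is nonnegative. The sum can then vanish only if $d_\nu=s_\nu d_\mu$ whenever $P_{\nu\mu}>0$. A simple cycle through player 1 gives $d_1=0$, and irreducibility gives $d=0$. By compactness, the form is uniformly positive definite for some $\lambda\in(1,\rho]$, which we fix.

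If $(\beta_{\nu\mu})$ is symmetric, then $\pi_\nu$ is proportional to $\gamma_\nu v_\nu^2$, so the weights are equal. This proves (a).

The main game has solution $0$. The game $(\nu,\sigma)$ has solution $\xi_\nu=\sigma$ and $\xi_\mu=s_\nu\sigma$ for $\mu\ne\nu$. Say that a strategy has *sign* $\sigma$ if $\varphi(\xi)=\sigma$, and that a profile has sign $\sigma$ if all its strategies do. By (a), we can choose $\varepsilon_0$ so that

- every $\varepsilon_0$-solution of an auxiliary game has the same signs as its solution, and
- no $\varepsilon_0$-solution of the main game has a sign.

Suppose an algorithm contradicts (b). Take $x_{-1}=-v$ and $x_0=v$, and activate everyone at all times. When the others' observed strategies have sign $s_\nu\sigma$, the map $G^\nu$ appears to player $\nu$ as $g^\nu_\sigma=\gamma_\nu v_\nu(\xi_\nu-\sigma)$. For a sequence $(\sigma_t)$, let $X_t$ be the random profile obtained by feeding each player $\nu$ the maps $g^\nu_{\sigma_1},\dots,g^\nu_{\sigma_t}$.

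**Claim.** If $\sigma_t=\sigma$ eventually, then $\Pr(X_t\text{ has sign }\sigma)\to1$.

Fix $\nu$ and $\eta>0$, and consider the game $(\nu,\sigma)$. The trajectories of the other players do not depend on the reading times, and they have sign $s_\nu\sigma$ with probability tending to one. Choose times $u_1<u_2<\cdots$ such that, with probability at least $1-\eta$, they have this sign at all these times. Take $u_1$ beyond the last change of $(\sigma_t)$.

Up to time $u_1$, let $\nu$ read $x_{-1}$ or $x_0$, whichever produces $g^\nu_{\sigma_t}$. Afterwards let it read the latest time $u_l<t$. The others read time $t-1$. This schedule is totally asynchronous, and with probability at least $1-\eta$ player $\nu$ plays $X_t^\nu$ at all times. Hence $\liminf_t\Pr(X_t^\nu\text{ has sign }\sigma)\ge1-\eta$, which proves the claim.

**Oscillation.** Put $t_{-1}=-1$ and $t_0=0$. By the claim, we can choose $t_1<t_2<\cdots$ successively, with $\sigma_t=(-1)^k$ on $(t_{k-1},t_k]$, so that $X_{t_k}$ has sign $(-1)^k$ except with probability $2^{-k-1}$.

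In the main game, during $(t_{k-1},t_k]$, let player 1 read time $t_{k-1}$ and let the others read time $t_{k-2}$. This schedule is totally asynchronous. With probability at least $\frac12$, all the $X_{t_k}$ have the stated signs, and induction then gives $x_t=X_t$ for all $t\ge1$. On this event no $x_{t_k}$ is an $\varepsilon_0$-solution, a contradiction. □

*Remark 2* Best responses succeed when $\rho(\Gamma)<1$. So, apart from the undecided case $\rho(\Gamma)=1$, Assumption P is the weakest condition on the constants $(\gamma_\nu,\beta_{\nu\mu})$ under which a totally asynchronous uncoupled algorithm exists. The proof uses two different initial profiles and stale readings that arrive out of order. Theorem 1 allows both.

## 5 VI-constrained problems and a rate maximization game

The VI-constrained HVI of [11] is HVI $(\mathrm{SOL}(K,F),\Phi,h)$, where $\mathrm{SOL}(K,F)$ is the solution set of the lower-level VI. Let $C>0$ bound $|\Phi(x)^T(y-x)+h(y)-h(x)|$ on $K\times K$.

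**Corollary 2** *Assume (A), let $F$ and $\Phi$ be monotone and satisfy (B), and let $\eta_1,\eta_2\in(0,C]$. Put $\lambda=\eta_1/(2C)$ and $\varepsilon=\lambda\eta_2/(ND)$. Apply the algorithm of Corollary 1 to HVI $(K,F+\lambda\Phi,\lambda h)$, with coupling bound $2\beta$, under a $B$-bounded schedule independent of the coin tosses. It stops at a point $x$ with*

$$F(x)^T(x-y)\le\eta_1\qquad\forall y\in K,$$

$$\Phi(x)^T(x-y)+h(x)-h(y)\le\eta_2\qquad\forall y\in\mathrm{SOL}(K,F).$$

*The expected time is $\mathrm{poly}(N,B)\,\bar\chi\log^2\bar\chi$, where $\bar\chi=2+\beta CD^2/(\eta_1\eta_2)$. As $\eta_1,\eta_2\to0$, every limit point of such points solves the VI-constrained HVI.*

*Proof* By (1), for all $y\in K$,

$$F(x)^T(x-y)+\lambda\big[\Phi(x)^T(x-y)+h(x)-h(y)\big]\le\lambda\eta_2.$$

The first term is therefore at most $\lambda(C+\eta_2)\le\eta_1$. For $y\in\mathrm{SOL}(K,F)$ it is nonnegative by monotonicity, which gives the second inequality. The time bound follows from Corollary 1, and the last assertion from continuity. □

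Up to logarithms, this is the dependence on the tolerances that Samadi and Yousefian [18] obtain with a synchronous regularized extragradient method. The monotone plus property required of $\Phi$ in [11] is not needed.

In the rate maximization game of [11, Sect. 7], the lower-level map is $F^\nu(x)=x^\nu+I^\nu(x^{-\nu})$. Here $x^\nu$ is the power allocation of link $\nu$, and $I^\nu$ is its normalized interference plus noise. The selection criterion is linear, so $\Phi$ is a constant price vector; as in [11], each link knows its own block. An observation is then an interference measurement, and (2) is a projection on the link's power set, that is, a waterfilling step.

Whenever $F$ is monotone and measurements are exact, Corollary 2 applies. The links reach an approximate equilibrium whose weighted interference exceeds the least equilibrium value by at most $\eta_2$. They need neither a network-wide termination test nor a common outer iteration.

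## 6 Conclusions

Under partial asynchrony, monotonicity suffices for the synchronous rate, up to logarithms and a polynomial in $N$ and $B$, without clocks or messages. Under total asynchrony, no uncoupled algorithm passes the spectral threshold of Assumption P.

Theorem 1 is a complexity result. Its polynomial has high degree, and the strategies move back and forth until the algorithm stops. Lowering that degree, allowing noisy observations or schedules that react to the coin tosses, and deciding the case $\rho(\Gamma)=1$ are left open.
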